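# The Worst-Case Distance from Approximate to Pure Local Differential Privacy Is of Order $\sqrt\delta$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism is $(\varepsilon,\delta)$-locally differentially private (LDP) exactly when its $\mathsf E_{e^\varepsilon}$-contraction coefficient is at most $\delta$. We prove that every such mechanism is within total variation distance $\delta+\frac12\sqrt{(1-e^{-\varepsilon})\delta}$ of an $\varepsilon$-LDP mechanism. Over all alphabets, this is optimal up to the additive $\delta$. For fixed $\varepsilon>0$, the order remains $\sqrt\delta$ at every target level $\varepsilon'\in[\varepsilon,2\varepsilon)$. Moreover, when $n^2\delta\to\infty$, an $(\varepsilon,\delta)$-LDP protocol solves a task about the data of $n$ users that no $\varepsilon'$-differentially private algorithm can solve, even with a trusted curator. Hence the factor 2 in the best known reduction from approximate to pure LDP is optimal. Finally, for $2000/n^2\le\delta\le1/n$ and $e^\varepsilon\ge8n$, we construct a Bayesian problem with i.i.d. data that $n$ users solve non-interactively under $(\varepsilon,\delta)$-LDP, while non-interactive $\varepsilon$-LDP protocols need $\Omega(e^{\varepsilon/2}/\sqrt\varepsilon)$ users.

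## I. Introduction

Under local differential privacy (LDP) [2], [3], each user randomizes their data before releasing it. Much more is known about pure $\varepsilon$-LDP than about its relaxation, $(\varepsilon,\delta)$-LDP. It is therefore useful to know how much a lower bound for the pure model can deteriorate when $\delta>0$.

Asoodeh, Aliakbarpour, and Calmon [1] identified the smallest valid $\delta$ of a mechanism with its contraction coefficient under $\mathsf E_{e^\varepsilon}$-divergence. From this they derived risk bounds in terms of $\varphi(\varepsilon,\delta):=1-(1-\delta)e^{-\varepsilon}$. For a single user, they bounded the Bayes risk from below by
$$\sup_{\zeta>0}\ \zeta\left[1-e^\varepsilon\mathcal L(\zeta)-\delta\, I_{e^\varepsilon}(\Theta;X)\right],\tag{1}$$
where $\mathcal L$ is the small-ball probability of the prior and $I_{e^\varepsilon}\le1$ is the $\mathsf E_{e^\varepsilon}$-information [1, Theorem 2]. Sharper contraction inequalities have since been found for $\delta=0$ [4] and for $\delta>0$ [5]. The latter work closes by asking how $\delta$ affects performance in statistical tasks.

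Expression (1) is a bound for pure LDP minus a correction linear in $\delta$. The strongest improvement of this form would replace the first part by the exact risk under pure LDP. We show that no such improvement exists. For losses in $[0,1]$, the smallest correction valid for all problems is
$$\tfrac12\sqrt{(1-e^{-\varepsilon})\delta}+O(\delta),$$
which is within universal constant factors of $\sqrt{\delta\,\varphi(\varepsilon,\delta)}$. This follows from Theorem 1, which determines, up to an additive $\delta$, the worst-case distance from $(\varepsilon,\delta)$-LDP to $\varepsilon'$-LDP for every $\varepsilon'\ge\varepsilon$.

For $n$ users, the square root produces a threshold at $\delta\asymp1/n^2$. Below it, approximate privacy gives a vanishing advantage to non-interactive protocols. Above it, we prove two separations. Theorem 2 holds for every fixed $\varepsilon>0$ and concerns a task about the users' own data. Theorem 3 concerns inference about a population when $\varepsilon$ is large compared with $\log n$, and it survives giving a non-interactive pure protocol far more users.

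The closest earlier results are reductions from approximate to pure LDP that increase $\varepsilon$. Bun, Nelson, and Stemmer [6] obtained $O(\varepsilon)$-LDP protocols for small $\varepsilon$ and $\delta$, and Cheu et al. [7, Theorem D.1] obtained $8\varepsilon$ for larger $\varepsilon$. Cheu and Ullman [8] showed that every $(\varepsilon,\delta)$-LDP mechanism is within distance $\delta$ of a $2\varepsilon$-LDP mechanism; see also [9, Sec. 3.1]. For binary inputs no increase is needed [11]. Purification with a cost depending on the output space is studied in [12].

These results are often summarized by saying that $\delta\ll1/n$ is of no use in the local model. To our knowledge, it was not known whether the factor 2 is necessary. We show that it is, both for single mechanisms and for whole protocols. Duchi and Rogers [10] also replace a mechanism by a pure one at distance $\delta$. By Theorem 1, this step cannot preserve $\varepsilon$ on general alphabets, although doubling $\varepsilon$ changes their rates only by constants.

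**Notation.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $t_+=\max\{t,0\}$. Alphabets are standard Borel spaces. For a Markov kernel $\mathsf K$ from $\mathcal X$ to $\mathcal Z$ we write $\mathsf K_x=\mathsf K(\cdot|x)$. Throughout, $0\le\varepsilon\le\varepsilon'$, and we set $\gamma=e^\varepsilon$ and $\Gamma=e^{\varepsilon'}$. Proofs are in the Appendix.

## II. Preliminaries

### A. Divergences

For a signed measure $\nu$, let $\nu_+$ denote its positive part. The $\mathsf E_\gamma$-divergence between distributions on $\mathcal Z$ is
$$\mathsf E_\gamma(P\|Q)=(P-\gamma Q)_+(\mathcal Z),$$
and $\mathsf{TV}=\mathsf E_1$. We also use $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. It is subadditive over product distributions and satisfies $\mathsf{TV}^2\le H^2\le D_{\mathsf{KL}}$.

### B. Local Differential Privacy

A mechanism $\mathsf K$ is $(\varepsilon,\delta)$-LDP if $\mathsf E_\gamma(\mathsf K_x\|\mathsf K_{x'})\le\delta$ for all $x,x'$. By [1, Theorem 1], this is equivalent to $\mathsf E_\gamma(P\mathsf K\|Q\mathsf K)\le\delta\,\mathsf E_\gamma(P\|Q)$ for all $P,Q$. We write $\mathcal Q_{\varepsilon,\delta}$ for the class of these mechanisms, and $\mathcal Q_\varepsilon=\mathcal Q_{\varepsilon,0}$.

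In a *non-interactive* protocol, user $i$ releases $Z_i\sim\mathsf K_i(\cdot|X_i)$, and all mechanisms are chosen before any report is seen. An algorithm with input $x^n$ is *centrally $\varepsilon'$-DP* if changing one coordinate of $x^n$ changes the probability of any event by a factor of at most $\Gamma$. Every $\varepsilon'$-LDP protocol, interactive or not, is centrally $\varepsilon'$-DP.

## III. The Distance from Approximate to Pure LDP

Define
$$\Delta(\varepsilon,\delta;\varepsilon'):=\sup_{\mathsf K\in\mathcal Q_{\varepsilon,\delta}}\ \inf_{\mathsf L\in\mathcal Q_{\varepsilon'}}\ \sup_x\ \mathsf{TV}(\mathsf K_x,\mathsf L_x),$$
where $\mathsf K$ has arbitrary alphabets and $\mathsf L$ has the same alphabets as $\mathsf K$. Let
$$\rho:=\frac{(\gamma^2-\Gamma)^2}{\gamma^2\,\Gamma\,(\gamma-1)}\quad\text{if }\varepsilon'<2\varepsilon,\qquad\rho:=0\quad\text{otherwise}.\tag{2}$$
Note that $\rho\le(\gamma-1)/\Gamma$, and that $\rho=1-e^{-\varepsilon}$ when $\varepsilon'=\varepsilon$.

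**Theorem 1.** *For all $0\le\varepsilon\le\varepsilon'$ and $\delta\in[0,1]$,*
$$\max\left\{\delta,\ \tfrac12\sqrt{\rho\delta}\right\}\ \le\ \Delta(\varepsilon,\delta;\varepsilon')\ \le\ \delta+\tfrac12\sqrt{\rho\delta}.$$
*The lower bound already holds for the supremum over finite alphabets.*

For $\varepsilon'=2\varepsilon$, the upper bound is the result of [8]. For every smaller $\varepsilon'$, the distance is asymptotic to $\frac12\sqrt{\rho\delta}$ as $\delta\to0$. Since $\varphi(\varepsilon,\delta)$ lies between the maximum and the sum of $\delta$ and $1-e^{-\varepsilon}$, we also obtain
$$\sqrt{\delta\,\varphi(\varepsilon,\delta)/5}\ \le\ \Delta(\varepsilon,\delta;\varepsilon)\ \le\ \tfrac32\sqrt{\delta\,\varphi(\varepsilon,\delta)}.$$

The square root comes from a three-level variant of the subset selection mechanism [13].

*Example 1 (Two-list mechanism).* Let $\mathcal X=[N]$. An output is a pair $(A,B)$ of disjoint subsets of $[N]$ with prescribed sizes satisfying $|B|\ge\Gamma|A|$. Set
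$$\sigma(x;A,B)=1_{\{x\in A\}}-1_{\{x\in B\}},\qquad \mathsf K(A,B|x)\propto\gamma^{\sigma(x;A,B)}.$$
By symmetry, the normalizing constant does not depend on $x$, and neither do $p:=\mathsf K_x(\sigma=1)$ and $q:=\mathsf K_x(\sigma=-1)$. The likelihood ratio between inputs $x\ne x'$ exceeds $\gamma$ only if $x\in A$ and $x'\in B$, and it then equals $\gamma^2$. Hence
$$\mathsf E_\gamma(\mathsf K_x\|\mathsf K_{x'})=\Big(1-\frac1\gamma\Big)\,p\,\frac{|B|}{N-1}.\tag{3}$$
On the other hand, if $X$ is uniform, its posterior probabilities under any $\varepsilon'$-LDP mechanism are within a factor $\Gamma$ of each other. So whenever such a mechanism produces a pair $(A,B)$ of these sizes,
$$\mathbb E[\sigma(X;A,B)\mid A,B]\le0.\tag{4}$$
Thus $\mathsf K$ gains $p-q$ over all pure mechanisms. This gain is linear in the densities of the lists, while the privacy cost (3) is quadratic in them.

For $\varepsilon'<2\varepsilon$, put $\tau:=\tanh(\varepsilon-\varepsilon'/2)$.

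**Lemma 1.** *Let $\varepsilon\le\varepsilon'<2\varepsilon$, $0<\delta\le(\gamma-1)/(4\Gamma)$, and $\xi\in(0,1)$. The parameters in Example 1 can be chosen so that $\mathsf K\in\mathcal Q_{\varepsilon,\delta}$ and*
$$p-q\ge\xi\sqrt{\rho\delta},\qquad\frac{p-q}{p+q}\ge\xi\tau.$$

**Remark 1.** The input alphabet must grow as $\delta\to0$. If $|\mathcal X|=N$, every $\mathsf K\in\mathcal Q_{\varepsilon,\delta}$ is within distance $(N-1)\delta$ of $\mathcal Q_\varepsilon$ (see the Appendix). In particular, the gap cannot be seen on pairs of inputs, even though pairs determine the contraction coefficient.

## IV. Purification of Protocols

Replacing each user's mechanism as in Theorem 1 changes the output law of a non-interactive protocol by at most $n\Delta$, on every dataset. One might hope to do better by redesigning the protocol as a whole. The next theorem shows that even a trusted curator cannot move the threshold $\delta\asymp1/n^2$.

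**Theorem 2.** *Let $\varepsilon\le\varepsilon'<2\varepsilon$, $0<\delta\le(\gamma-1)/(4\Gamma)$, and $n\ge1$. Put*
$$\beta=\exp\left(-n\tau\sqrt{\rho\delta}/13\right).$$
*There are finite alphabets, a mechanism $\mathsf K\in\mathcal Q_{\varepsilon,\delta}$, and a set $\mathcal W\subset\mathcal X^n\times\mathcal Z^n$ such that, for $X^n$ uniform on $\mathcal X^n$:*

1. *the output $Z^n$ of $\mathsf K^{\otimes n}$ satisfies $\Pr((X^n,Z^n)\in\mathcal W)\ge1-\beta$;*
2. *the output $Z^n$ of any centrally $\varepsilon'$-DP algorithm satisfies $\Pr((X^n,Z^n)\in\mathcal W)\le\beta$.*

Fix $\varepsilon>0$ and let $n\to\infty$. Consider the least fixed $\varepsilon'\ge\varepsilon$ such that every non-interactive $(\varepsilon,\delta)$-LDP protocol can be reproduced on every dataset, up to $o(1)$ in total variation, by an $\varepsilon'$-LDP protocol. Theorems 1 and 2 show that it equals
$$\varepsilon\quad\text{if }\delta\ll n^{-2},\qquad\qquad 2\varepsilon\quad\text{if }n^{-2}\ll\delta\ll n^{-1}.$$

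For $\varepsilon'=\varepsilon$, the dependence on $\varepsilon$ in Theorem 2 is also correct.

**Lemma 2.** *Let $\varepsilon'=\varepsilon>0$. For every $\mathsf K\in\mathcal Q_{\varepsilon,\delta}$ there is $\mathsf L\in\mathcal Q_\varepsilon$ such that, for all $n$ and $x^n$,*
$$\mathsf{TV}^2\big(\mathsf K^{\otimes n}(\cdot|x^n),\mathsf L^{\otimes n}(\cdot|x^n)\big)\le12n\delta+2n\tau\sqrt{\rho\delta}.$$

Here $\tau\sqrt\rho\asymp\min\{1,\varepsilon\}^{3/2}$. Suppose that $n\delta\to0$, with $\varepsilon$ allowed to vary with $n$. Then the worst-case error of purification at level $\varepsilon$ tends to $0$ if $n^2\delta\min\{1,\varepsilon\}^3\to0$, and it tends to $1$ if this quantity tends to infinity.

## V. Private Bayesian Risk

We now turn to the setting of [1, Sec. V]. A parameter $\Theta$ is drawn from a prior, and the users' data are i.i.d. given $\Theta$. For a loss $\ell(\theta,a)\in[0,1]$ on parameters and actions, let
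$$R_n(\varepsilon,\delta):=\inf_{\mathsf K\in\mathcal Q_{\varepsilon,\delta}}\ \inf_\Psi\ \mathbb E[\ell(\Theta,\Psi(Z^n))],\qquad Z^n\sim\mathsf K^{\otimes n}(\cdot|X^n).$$

The losses in [1] are semi-metrics, and our examples can be put in that form. Append to $\Theta$ an unobserved uniform variable on $[0,1]$. Let the distance be $1+\ell(\theta,a)$ between a parameter and an action, and $2$ between any other two distinct points. This defines a metric and adds exactly $1$ to each Bayes risk.

**Corollary 1.** *For every Bayesian problem with loss in $[0,1]$, every $n$, and every $\varepsilon'\ge\varepsilon$,*
$$R_n(\varepsilon,\delta)\ \ge\ R_n(\varepsilon',0)-n\delta-\tfrac n2\sqrt{\rho\delta}.$$
*The supremum of $R_1(\varepsilon',0)-R_1(\varepsilon,\delta)$ over finite problems is at least $\max\{\delta,\frac12\sqrt{\rho\delta}\}$.*

This settles how far (1) can be improved in the direction described in the Introduction. It leaves open whether a few additional users could compensate for setting $\delta=0$. For large $\varepsilon$, they cannot.

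**Theorem 3.** *Let $2000/n^2\le\delta\le1/n$ and $e^\varepsilon\ge8n$, and set*
$$\varepsilon'=\varepsilon+\log(n^2\delta/2000)\ \ge\ \varepsilon.$$
*There is a finite Bayesian problem with $0$–$1$ loss such that $R_n(\varepsilon,\delta)\le0.1$, while every non-interactive $\varepsilon'$-LDP protocol with*
$$m\le10^{-3}\,e^{\varepsilon/2}/\sqrt\varepsilon$$
*users has risk at least $0.9$. The pure protocol may use public randomness and a different mechanism for each user.*

For instance, take $\delta=2000/n^2$ and $\varepsilon=C\log n$ with $C>2$. Then $n$ approximately private users accomplish what requires $n^{C/2-o(1)}$ purely private ones.

The value of $\varepsilon'$ is optimal up to an additive constant when $\delta\le1/(10n)$. Indeed, since $\rho\le\gamma/\Gamma$, Corollary 1 shows that $n$ users achieve risk below $0.3$ at the pure level $\varepsilon+\log(n^2\delta)+4$.

*Example 2 (Listing an item while avoiding forbidden labels).* The problem in Theorem 3 has $k$ items and $d$ labels, with
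$$k=\lfloor n\gamma/4\rfloor,\qquad d=1+\Big\lceil\frac5{n\delta}\Big\rceil,\qquad s=\Big\lceil\frac\gamma{1000}\Big\rceil,\qquad r=\frac1{8n^2\delta}.$$
The parameter $\Theta=(V,F)$ is uniform on $[k]^s\times[d]^k$. The items $V_1,\dots,V_s$ are *present*, and $F_y$ is the *forbidden* label of item $y$.

A user's datum is $X=(S,\tilde F)$. Here $S=V_J$ for a uniform index $J\in[s]$. Independently, $\tilde F$ is obtained from $F$ by resampling each coordinate uniformly with probability $r$.

An action is a list of at most $n$ pairs $(y,c)\in[k]\times[d]$. Its loss is $0$ if some listed item is present and no listed pair has $c=F_y$. Otherwise its loss is $1$. The approximately private protocol simply lists the $n$ outputs of
$$\mathsf K(y,c\,|\,S,\tilde F)=\frac{\gamma^{1_{\{y=S\}}}}{k-1+\gamma}\cdot\frac{\gamma^{-1_{\{c=\tilde F_y\}}}}{d-1+\gamma^{-1}}.\tag{5}$$

**Remark 2.** Non-interactivity is essential in this example. Each factor in (5) is $\varepsilon$-LDP, so in two rounds one user can supply $y$ and another can supply $c$. Also, Theorem 3 gives a gap in sample size only when $e^\varepsilon/\varepsilon$ is large compared with $n^2$. We do not claim a separation for population inference when $\varepsilon$ is fixed and $n\to\infty$.

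## Appendix

We use the following form of the minimax theorem [14]. Let $\mathcal F$ be a family of real-valued, convex, lower semicontinuous functions on a compact convex set $\mathcal C$. Then
$$\min_{g\in\mathcal C}\ \sup_{\Phi\in\mathcal F}\Phi(g)=\sup_{\Phi\in\operatorname{conv}\mathcal F}\ \min_{g\in\mathcal C}\Phi(g).\tag{6}$$
We also need a normalization step.

**Claim 1.** *Suppose a measure $\nu$ satisfies $\nu(\mathcal Z)\le1\le\Gamma\nu(\mathcal Z)$ and, for all $x$,*
$$(\mathsf K_x-\Gamma\nu)_+(\mathcal Z)\le D,\qquad(\nu-\mathsf K_x)_+(\mathcal Z)\le D.$$
*Then there is a mechanism $\mathsf L$ with $\nu\le\mathsf L_x\le\Gamma\nu$ and $\mathsf{TV}(\mathsf K_x,\mathsf L_x)\le D$ for all $x$. In particular, $\mathsf L\in\mathcal Q_{\varepsilon'}$.*

*Proof.* Let $\mathsf J_x=(\mathsf K_x\wedge\Gamma\nu)\vee\nu$. If $\mathsf J_x(\mathcal Z)\le1$, let $\mathsf L_x$ be the convex combination of $\mathsf J_x$ and $\Gamma\nu$ that has mass one. Then $\mathsf L_x\ge\mathsf K_x\wedge\Gamma\nu$, so $(\mathsf K_x-\mathsf L_x)_+(\mathcal Z)\le D$. Otherwise, combine $\mathsf J_x$ with $\nu$ instead. Then $\mathsf L_x\le\mathsf K_x\vee\nu$, so $(\mathsf L_x-\mathsf K_x)_+(\mathcal Z)\le D$. ∎

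### Proof of Lemma 1

Fix $0<a<1/(1+\Gamma)$ and take $|A|=\lfloor aN\rfloor$ and $|B|=\lceil\Gamma aN\rceil$. Let
$$W=a\gamma+\frac{\Gamma a}{\gamma}+(1-a-\Gamma a)=1-a(\gamma-1)\Big(\frac\Gamma\gamma-1\Big)\in(0,1].$$
As $N\to\infty$, we have $p\to a\gamma/W$ and $q\to\Gamma a/(\gamma W)$, and the right side of (3) tends to
$$\delta(a):=\Gamma(\gamma-1)a^2/W.$$
Consequently,
$$\frac{p-q}{p+q}\to\frac{\gamma^2-\Gamma}{\gamma^2+\Gamma}=\tau,\qquad (p-q)^2\to\frac{a^2(\gamma^2-\Gamma)^2}{\gamma^2W^2}=\frac{\rho\,\delta(a)}W\ge\rho\,\delta(a).$$
The function $\delta(a)$ is continuous and tends to $0$ as $a\to0$. Its limit at $a=1/(1+\Gamma)$ is at least $\Gamma(\gamma-1)/(1+\Gamma)^2>(\gamma-1)/(4\Gamma)$. We can therefore choose $a$ with $\xi^2\delta<\delta(a)<\delta$, and then take $N$ large. ∎

### Proof of Theorem 1

*Upper bound.* As in [8], [9], we begin by clipping against a reference distribution. Let $\mu=\mathsf K_{x_0}$ for a fixed $x_0$. Let $Y_x$ be a jointly measurable density of the absolutely continuous part of $\mathsf K_x$ with respect to $\mu$. Let $\bar Y_x$ be $Y_x$ clipped to $[1/\gamma,\gamma]$, and put $\bar{\mathsf K}_x=\bar Y_x\mu$. Then
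$$(\mathsf K_x-\bar{\mathsf K}_x)_+(\mathcal Z)=\mathsf E_\gamma(\mathsf K_x\|\mu)\le\delta,\qquad(\bar{\mathsf K}_x-\mathsf K_x)_+(\mathcal Z)=\gamma^{-1}\mathsf E_\gamma(\mu\|\mathsf K_x)\le\delta.\tag{7}$$
If $\Gamma\ge\gamma^2$, Claim 1 with $\nu=\mu/\gamma$ gives the bound. Assume from now on that $\gamma\le\Gamma<\gamma^2$.

Wherever $\bar Y_x>\bar Y_{x'}$, we have $\bar Y_x\le Y_x$ and $\bar Y_{x'}\ge Y_{x'}$. Hence $\int(\bar Y_x-\gamma\bar Y_{x'})_+\,\mathrm d\mu\le\delta$. Moreover, $\bar Y_x/\bar Y_{x'}\le\gamma^2$, and $(t-\Gamma)_+\le\frac{\gamma^2-\Gamma}{\gamma^2-\gamma}(t-\gamma)_+$ for $t\le\gamma^2$. Therefore
$$\int(\bar Y_x-\Gamma\bar Y_{x'})_+\,\mathrm d\mu\le\frac{\gamma^2-\Gamma}{\gamma^2-\gamma}\,\delta.\tag{8}$$

We now choose a narrower clipping window separately for each output. Let $T=[1/\gamma,\gamma/\Gamma]$, and let $\mathcal C$ be the set of $T$-valued functions in $L^2(\mu)$. It is convex and weakly compact. The functionals
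$$U_x(g)=\int(\bar Y_x-\Gamma g)_+\,\mathrm d\mu,\qquad D_x(g)=\int(g-\bar Y_x)_+\,\mathrm d\mu$$
are convex and norm continuous, hence weakly lower semicontinuous. A convex combination of them has the form
$$\Phi=\lambda\,\mathbb E[U_X]+(1-\lambda)\,\mathbb E[D_{X'}],$$
where $X$ and $X'$ are independent and finitely supported. For $t\in T$, put
$$u_z(t)=\lambda\Gamma\Pr(\bar Y_X(z)>\Gamma t),\qquad v_z(t)=(1-\lambda)\Pr(\bar Y_{X'}(z)<t).$$
Since $1/\gamma\le\bar Y_x\le\gamma$,
$$\Phi(g)=\int\bigg[\int_{1/\gamma}^{g(z)}v_z(t)\,\mathrm dt+\int_{g(z)}^{\gamma/\Gamma}u_z(t)\,\mathrm dt\bigg]\mu(\mathrm dz).$$
The function $u_z$ is nonincreasing, $v_z$ is nondecreasing, and $v_z(1/\gamma)=0$. So the measurable choice $g(z)=\sup\{t\in T:v_z(t)\le u_z(t)\}$ makes the bracket equal to $\int_T\min\{u_z,v_z\}\,\mathrm dt$. Using $\min\{u,v\}\le\sqrt{uv}$, the Cauchy–Schwarz inequality, and (8), we get
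$$\begin{aligned}\Phi(g)^2&\le|T|\iint u_z(t)v_z(t)\,\mathrm dt\,\mu(\mathrm dz)\\&=|T|\,\lambda(1-\lambda)\,\mathbb E\int(\bar Y_X-\Gamma\bar Y_{X'})_+\,\mathrm d\mu\\&\le\frac{\gamma^2-\Gamma}{\gamma\Gamma}\cdot\frac14\cdot\frac{\gamma^2-\Gamma}{\gamma^2-\gamma}\,\delta=\frac{\rho\delta}4.\end{aligned}$$
By (6), a single $g\in\mathcal C$ satisfies $U_x(g),D_x(g)\le\frac12\sqrt{\rho\delta}$ for all $x$. We have $g\le1\le\Gamma g$. By (7), Claim 1 therefore applies to $\nu=g\mu$ with $D=\delta+\frac12\sqrt{\rho\delta}$.

*Lower bound.* For any problem with loss in $[0,1]$, replacing a mechanism by a nearby pure one shows that
$$R_1(\varepsilon',0)-R_1(\varepsilon,\delta)\le\Delta(\varepsilon,\delta;\varepsilon').$$
We bound the left side from below in two problems, both with $\Theta=X$ uniform on $[N]$.

In the first, the task is to guess $X$. Revealing $X$ with probability $\delta$, and otherwise sending a fixed erasure symbol, gives risk at most $1-\delta$. Every $\varepsilon'$-LDP mechanism has risk at least $1-\Gamma/N$. Letting $N\to\infty$ gives the bound $\delta$.

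If $\rho\delta=0$ or $\delta\ge\rho/4$, then $\delta\ge\frac12\sqrt{\rho\delta}$ and we are done. Otherwise $\varepsilon'<2\varepsilon$ and $0<\delta<\rho/4\le(\gamma-1)/(4\Gamma)$, so Lemma 1 applies. In the second problem, the actions are the pairs $(A,B)$ of Example 1 and the loss is $(1-\sigma)/2$. By (4), the pure risk is at least $\frac12$. The two-list mechanism has risk $\frac12-\frac12(p-q)\le\frac12-\frac\xi2\sqrt{\rho\delta}$. Let $\xi\to1$. ∎

### Proof of Remark 1

Let $\nu=\bigwedge_x\mathsf K_x$. Then $\nu\le\mathsf K_x$ and
$$(\mathsf K_x-\gamma\nu)_+(\mathcal Z)\le\sum_{x'\ne x}\mathsf E_\gamma(\mathsf K_x\|\mathsf K_{x'})\le(N-1)\delta.$$
If $\gamma\nu(\mathcal Z)\ge1$, apply Claim 1 with $\Gamma=\gamma$. Otherwise, let every $\mathsf L_x$ be the same probability measure, chosen to be at least $\gamma\nu$. ∎

### Proof of Theorem 2

Take $\mathsf K$ from Lemma 1 with $\xi^2=12/13$. Write $\sigma_i=\sigma(X_i;Z_i)$, and set
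$$\omega=\frac{p-q}{p+q},\qquad h=\frac{n(p-q)\omega}8,\qquad\Lambda=\prod_{i=1}^n(1+\omega\sigma_i).$$
Let $\mathcal W=\{\Lambda\ge e^{2h/3}\}$. Lemma 1 gives $e^{-2h/3}\le\beta$.

Under $\mathsf K^{\otimes n}$ the $\sigma_i$ are independent, so
$$\mathbb E[\Lambda^{-1/2}]=\Big[1-(p+q)\Big(1-\frac{\sqrt{1+\omega}+\sqrt{1-\omega}}2\Big)\Big]^n\le\Big[1-\frac{(p+q)\omega^2}8\Big]^n\le e^{-h}.$$
By Markov's inequality, $\Pr(\Lambda<e^{2h/3})\le e^{h/3}e^{-h}\le\beta$.

Now let $Z^n$ be the output of a centrally $\varepsilon'$-DP algorithm. Given $Z^n$ and $(X_j)_{j\ne i}$, the posterior probabilities of the values of $X_i$ are within a factor $\Gamma$ of each other. As in (4), the conditional mean of $\sigma_i$ is at most $0$. The other factors of $\Lambda$ are nonnegative and are determined by the conditioning. Removing the factors one at a time therefore gives $\mathbb E[\Lambda]\le1$, and Markov's inequality yields $\Pr(\mathcal W)\le\beta$. ∎

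### Proof of Lemma 2

Take $\mathsf L$ from the proof of Theorem 1. Both $\bar{\mathsf K}_x$ and $\mathsf L_x$ have $\mu$-densities in $[1/\gamma,\gamma]$. For $a,b$ in this interval,
$$(\sqrt a-\sqrt b)^2\le\frac{\gamma-1}{\gamma+1}|a-b|=\tau|a-b|.$$
By (7), $H^2(\mathsf K_x,\bar{\mathsf K}_x)\le\|\mathsf K_x-\bar{\mathsf K}_x\|_1\le2\delta$. The triangle inequality then gives $\|\bar{\mathsf K}_x-\mathsf L_x\|_1\le4\delta+\sqrt{\rho\delta}$. Hence
$$H^2(\mathsf K_x,\mathsf L_x)\le2H^2(\mathsf K_x,\bar{\mathsf K}_x)+2H^2(\bar{\mathsf K}_x,\mathsf L_x)\le12\delta+2\tau\sqrt{\rho\delta}.$$
The lemma follows from subadditivity and $\mathsf{TV}^2\le H^2$. ∎

### Proof of Corollary 1

Replacing $\mathsf K$ by the mechanism $\mathsf L$ of Theorem 1 changes the law of $(\Theta,Z^n)$ by at most $n(\delta+\frac12\sqrt{\rho\delta})$ in total variation. This gives the first statement. The second was shown in the proof of Theorem 1. ∎

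### Proof of Theorem 3

The hypotheses imply $n\ge2000$ and $\gamma\ge16000$. They also give
$$\frac{n\gamma}5\le k\le\frac{n\gamma}4,\qquad\frac5{n\delta}\le d-1<d\le\frac7{n\delta},\qquad\varepsilon'\le2\varepsilon.\tag{9}$$

*The approximately private protocol.* In (5), the likelihood ratio between inputs $x=(S,\tilde F)$ and $x'=(S',\tilde F')$ can exceed $\gamma$ only at the single output $(y,c)=(S,\tilde F'_S)$. Hence
$$\mathsf E_\gamma(\mathsf K_x\|\mathsf K_{x'})\le\frac{\gamma}{k(d-1)}\le\delta.$$
Each user independently reports $y=S$ with probability $\gamma/(k-1+\gamma)\ge4/(n+4)\ge3/n$. Each reports a forbidden pair with probability at most $(r+1/\gamma)/(d-1)$. The risk is therefore at most
$$e^{-3}+\frac{n^2\delta}5\Big(r+\frac1\gamma\Big)\le e^{-3}+\frac1{40}+\frac1{40}<0.1.$$

*The lower bound.* We will compare each successful outcome with one in which the discovered item carries its forbidden label. This requires that changing one coordinate of $F$ have little effect on the other users, which is the purpose of the noise in $\tilde F$. Write $f^{y\to c}$ for the vector $f$ with coordinate $y$ set to $c$.

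**Claim 2.** *Let $Z$ be the output of an $\varepsilon'$-LDP mechanism applied to $\tilde F$, and let $M(\cdot|f)$ be its law given $F=f$. Then*
$$\sum_{y\in[k]}\sum_{c\in[d]}\mathbb E\,H^2\big(M(\cdot|F),M(\cdot|F^{y\to c})\big)\le\frac{2d\varepsilon'}r.$$

*Proof.* Fix $y$, and let $\bar M=\frac1d\sum_cM(\cdot|F^{y\to c})$. For i.i.d. vectors $w,w'$ and a fixed vector $w_0$ in a Hilbert space, $\mathbb E\|w-w'\|^2\le2\,\mathbb E\|w-w_0\|^2$. Apply this to square roots of densities, conditionally on $F_{-y}$. The sum over $c$ is then at most
$$2d\,\mathbb E\,H^2(M(\cdot|F),\bar M)\le2d\,I(F_y;Z|F_{-y}).$$

It remains to show that $\sum_yI(F_y;Z|F_{-y})\le\varepsilon'/r$, which we do by a standard random-subset argument. The pair $(F,\tilde F)$ is exchangeable. So we may first draw $(\tilde F,Z)$, and then an independent set $\mathcal R$ containing each coordinate independently with probability $1-r$. We let $F$ agree with $\tilde F$ on $\mathcal R$ and be freshly uniform elsewhere.

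For a fixed set $R$ and $y\notin R$, put $\iota(y,R)=I(\tilde F_y;Z|\tilde F_R)$. By data processing and independence of the coordinates,
$$I(F_y;Z|F_{-y})=I(F_y;Z,F_{-y})\le\mathbb E\,\iota(y,\mathcal R\setminus\{y\})=\frac1r\,\mathbb E\big[1_{\{y\notin\mathcal R\}}\,\iota(y,\mathcal R)\big].$$
Independence of the coordinates also gives $\sum_{y\notin R}\iota(y,R)\le I(\tilde F;Z)$ for every $R$. Finally, $I(\tilde F;Z)\le\varepsilon'$ by privacy. ∎

Fix a non-interactive $\varepsilon'$-LDP protocol with $m$ users. By conditioning, we may fix the public randomness and take the list to be a function of $Z^m$. We may also assume that each listed item $y$ has only one label $c_y$, since discarding its other labels cannot increase the loss.

*Step 1: independent items.* The users' indices $J_1,\dots,J_m$ are distinct except with probability at most $m^2/(2s)$. Condition on any distinct values of them. Then $S_1,\dots,S_m$ are i.i.d. uniform on $[k]$ and independent of $F$. The remaining entries of $V$ are independent of the reports, so one of them is listed with probability at most $ns/k$. It remains to bound the probability, under this conditioning, of
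$$E=\{\text{some }S_i\text{ is listed, and no listed pair is forbidden}\}.$$

Let $L_j(z|y,f)$ be the density of $Z_j$ given $S_j=y$ and $F=f$, with respect to a fixed row of user $j$'s mechanism. Put $M_j(z|f)=\frac1k\sum_yL_j(z|y,f)$. Both are mixtures of rows of an $\varepsilon'$-LDP mechanism. They can thus be taken positive, with
$$L_j(z|y,f)\le\Gamma M_j(z|f')\qquad\text{for all }z,y,f,f'.\tag{10}$$

*Step 2: assigning each item to one user.* Given $(F,Z^m)$, the $S_j$ are independent, with laws
$$\pi_j(y)=\frac{L_j(Z_j|y,F)}{kM_j(Z_j|F)}.$$
Call the first maximizer of $j\mapsto\pi_j(y)$ the *leader* of $y$. Let $E_1$ be the event that some $S_i$ is listed although $i$ is not its leader. For each $y$,
$$\Big(\sum_i\pi_i(y)-\max_i\pi_i(y)\Big)^2\le\sum_{i\ne j}\pi_i(y)\pi_j(y),$$
where the last sum is over ordered pairs. Also, $\mathbb E\sum_y\pi_i(y)\pi_j(y)=\Pr(S_i=S_j)=1/k$ for $i\ne j$. A union bound, the Cauchy–Schwarz inequality over the listed items, and Jensen's inequality give
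$$\Pr(E_1)\le\mathbb E\Big[\Big(n\sum_y\sum_{i\ne j}\pi_i(y)\pi_j(y)\Big)^{1/2}\Big]\le m\sqrt{n/k}.$$

*Step 3: stability of the other reports.* Call $(i,y)$ *stable* at $(f,z^m)$ if
$$\prod_{j\ne i}M_j(z_j|f)\le2\prod_{j\ne i}M_j(z_j|f^{y\to c})\qquad\text{for all }c\in[d].$$
Let $E_2$ be the event that some $(i,S_i)$ is not stable at $(F,Z^m)$.

If $a>2b\ge0$, then $(\sqrt a-\sqrt b)^2\ge a/12$. Hence $P(\mathrm dP>2\,\mathrm dQ)\le12H^2(P,Q)$ for any distributions $P,Q$. The item $S_i$ is uniform and independent of $(F,(Z_j)_{j\ne i})$. A union bound over $i$ and $c$, subadditivity of $H^2$, and Claim 2 therefore give
$$\Pr(E_2)\le\frac{12}k\sum_i\sum_{j\ne i}\sum_{y,c}\mathbb E\,H^2\big(M_j(\cdot|F),M_j(\cdot|F^{y\to c})\big)\le\frac{24m^2d\varepsilon'}{rk}.$$
Claim 2 applies because averaging over the independent item $S_j$ leaves an $\varepsilon'$-LDP mechanism acting on $\tilde F$.

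*Step 4: switching one label.* Call $f$ *clean* for $z^m$ if $f_y\ne c_y$ for every listed $y$. On $E\setminus(E_1\cup E_2)$, the vector $F$ is clean, and some listed $y$ has a leader $i$ such that $S_i=y$ and $(i,y)$ is stable. Below, $i$ denotes the leader of $y$ at $(f,z^m)$. By (10) and stability,
$$\begin{aligned}\Pr(E\setminus(E_1\cup E_2))&\le\int\sum_{y\text{ listed}}\ \sum_{f\text{ clean}}1_{\{(i,y)\text{ stable}\}}\,\frac{d^{-k}}k\,L_i(z_i|y,f)\prod_{j\ne i}M_j(z_j|f)\,\mathrm dz^m\\&\le\frac{2\Gamma}k\int\sum_{y\text{ listed}}\ \sum_{f\text{ clean}}d^{-k}\prod_{j=1}^mM_j(z_j|f^{y\to c_y})\,\mathrm dz^m.\end{aligned}$$
Fix $z^m$. Under $f'=f^{y\to c_y}$, exactly one listed pair is forbidden, namely $(y,c_y)$. So $f'$ determines $y$, and at most $d-1$ pairs $(y,f)$ give the same $f'$. Since $d^{-k}\prod_jM_j(z_j|f')$ is the joint density of $(F,Z^m)$, we conclude that
$$\Pr(E\setminus(E_1\cup E_2))\le\frac{2d\Gamma}k.$$

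*Conclusion.* The success probability of the protocol is at most
$$\frac{m^2}{2s}+\frac{ns}k+m\sqrt{\frac nk}+\frac{24m^2d\varepsilon'}{rk}+\frac{2d\Gamma}k.$$
By (9), this is at most
$$\frac{500m^2}\gamma+0.006+m\sqrt{\frac5\gamma}+\frac{13440\,m^2\varepsilon}\gamma+\frac{70\,\Gamma}{\gamma n^2\delta}.$$
We have $m^2\varepsilon\le10^{-6}\gamma$, $\varepsilon\ge1$, and $\Gamma=\gamma n^2\delta/2000$. The five terms are therefore at most $0.001$, $0.006$, $0.003$, $0.014$, and $0.035$. Their sum is less than $0.1$, so the risk is at least $0.9$. ∎
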